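# Logarithmic and damped modified barrier methods with a fixed penalty can fail on linear semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified barrier methods are the Augmented Lagrangian methods on which the solver PENNON is based. On strictly feasible linear programs they converge for every fixed penalty parameter, at least after averaging the primal iterates. We show that this is false for linear semidefinite programs, even with exact subproblem solutions, primal and dual strict feasibility, and blocks of order at most two. The result covers every operator monotone barrier kernel and every constant damping of the multiplier update, except the undamped hyperbolic method, which remains open.

For each method covered, we construct one problem on which every penalty parameter $\rho\ge1$ fails: from a relatively open set of dual feasible multipliers, depending on $\rho$, the primal iterates and all their averages stay away from the feasible set. For each given $\rho$, we also construct a problem on which the objective values converge to a wrong number from such a set. Without damping, this happens from every positive definite multiplier below a prescribed bound. On the positive side, under strict feasibility all these methods drive the Jordan product of constraint and multiplier to zero, solve generic linear problems, and find the optimal value once $\rho$ exceeds a problem-dependent threshold.

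**Keywords** Semidefinite programming · Augmented Lagrangian method · Modified barrier · Jordan product · Global convergence

**Mathematics Subject Classification** 90C22 · 90C25 · 90C46 · 65K05

## 1 Introduction

Many algorithms for semidefinite programming (SDP) come from algorithms for scalar inequalities. One applies scalar functions to eigenvalues and replaces the product of numbers with the Jordan product $X\circ Y=(XY+YX)/2$, and the convergence theory often survives. Building on [1, 2], Andreani, Fukuda, Haeser, Santos and Secchin [3] proved that feasible limit points of an interior point method and, under a Łojasiewicz-type assumption, of a quadratic Augmented Lagrangian method satisfy the Complementarity-AKKT (CAKKT) condition. This means that the gradient of the Lagrangian and the Jordan product of constraint and multiplier tend to zero. They expected similar results for other algorithms. They also noticed that the eigenvectors of constraint and multiplier may stay misaligned while the Jordan product vanishes [3, Example 1].

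Our goal is to find out whether such a guarantee amounts to convergence for a family lying between those two algorithms, the modified barrier methods of Polyak [4]. Like the classical method of multipliers [5], they are meant to work without sending the penalty parameter $\rho$ to infinity. For convex problems with scalar constraints, under standard assumptions, any fixed $\rho$ yields the optimal value and asymptotically optimal primal averages [6, 7]; see [8] for the exponential method. For the logarithmic method in linear programming, Powell [9] proved convergence without averaging.

Methods of this type were brought to SDP in [10, 11], and they underlie PENNON [11, 12] and a more recent solver [13]. These codes use the hyperbolic kernel, stop increasing $\rho$ at a cap, and damp the multiplier update, in PENNON typically by the factor $1/2$ [12, Sect. 2.7]. The theory for fixed $\rho$ summarized in [12, Sect. 2.3] is local and assumes nondegeneracy, strict complementarity and a second-order condition; see [14, 15] for details and [14] for globalization. As far as we know, the literature does not decide whether the scalar theorem holds for linear SDP. Bregman-type multiplier methods for SDP do converge [16], but their Lagrangians are nonlinear in the multiplier and they form a different family.

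We answer the question in the negative, for every member of the family other than the undamped hyperbolic method. All our results concern exact subproblem solutions and linear problems with primal and dual strict feasibility.

- For each $\rho$ there is a problem on which the method converges to a wrong objective value, from a relatively open set of dual feasible multipliers. Without damping, it does so from the identity as well (Theorem 2).
- There is a single problem on which, for every $\rho\ge1$ and a relatively open set of dual feasible multipliers depending on $\rho$, all primal iterates and their averages violate the constraint by a fixed multiple of $1/\rho$ (Theorem 3).

These statements are complemented by Theorem 1, which holds for the whole family. It gives CAKKT, convergence on generic problems for every $\rho$, and convergence of the values above a threshold. So the problem in Theorem 2 must depend on $\rho$, while Theorem 3 shows that no threshold exists for primal feasibility.

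Muramatsu [17] found a comparable gap between linear programming and SDP for affine scaling, and Bolte and Pauwels [18] obtained many counterexamples by building oscillations into smooth convex functions. Our data are linear, so the oscillation has to be produced by the algorithm. We show that this is possible whenever the multiplier update is a nontrivial average of congruences.

Sect. 2 describes the methods and proves the positive results. Sect. 3 contains the counterexamples, and Sect. 4 some final remarks.

## 2 Modified barrier methods and the Jordan product

Let $\mathbb S$ be a space of real symmetric matrices with a fixed block diagonal structure and the trace inner product. We consider

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x):=g(0)+\mathcal Ax\succeq0, \tag{SDP}$$

where $f:\mathbb R^n\to\mathbb R$ and $\mathcal A:\mathbb R^n\to\mathbb S$ are linear. The dual problem is to minimize $\varphi(\mu):=\langle g(0),\mu\rangle$ over $\mathcal F:=\{\mu\succeq0:\mathcal A^*\mu=\nabla f\}$. For all $x$ and all $\mu\in\mathcal F$,

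$$f(x)=\langle g(x),\mu\rangle-\varphi(\mu). \tag{1}$$

**Assumption 1** The map $\mathcal A$ is injective, and there are $x^\circ$ and $\mu^\circ\in\mathcal F$ with $g^\circ:=g(x^\circ)\succ0$ and $\mu^\circ\succ0$.

Both problems then have solutions, and the optimal value of (SDP) is $f^*=-\min_{\mathcal F}\varphi$.

A *barrier kernel* is a function

$$\psi(t)=\int\frac{t}{1+\sigma t}\,d\omega(\sigma),\qquad t>-1, \tag{2}$$

where $\omega$ is a probability measure on $(0,1]$ and $\psi(t)\to-\infty$ as $t\downarrow-1$. By Löwner's theorem [19], these are the operator monotone functions on $(-1,\infty)$ with this barrier property and with $\psi(0)=0$, $\psi'(0)=1$, $\psi'(\infty)=0$. Lebesgue measure gives the *logarithmic* kernel $\log(1+t)$. The point mass at $1$ gives the *hyperbolic* kernel $t/(1+t)$. We put $\kappa:=\int\sigma\,d\omega$.

For $G\succ-I$, let $Z_\sigma:=(I+\sigma G)^{-1}$. The derivative of the matrix function $\psi$ at $G$ is the self-adjoint map

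$$D\psi(G)\mu=\int Z_\sigma\mu Z_\sigma\,d\omega(\sigma). \tag{3}$$

**Algorithm 1** Fix a barrier kernel $\psi$, a penalty parameter $\rho>0$, a damping factor $\alpha\in(0,1]$ and $\mu^0\succ0$. For $k=0,1,\dots$:

(i) Let $x^k$ minimize $f(x)-\rho^{-1}\langle\mu^k,\psi(\rho g(x))\rangle$ over $\{x:\rho g(x)\succ-I\}$.

(ii) Set $\hat\mu^k:=D\psi(\rho g(x^k))\mu^k$ and $\mu^{k+1}:=(1-\alpha)\mu^k+\alpha\hat\mu^k$.

As in the scalar case [7], the algorithm is a proximal method on the dual. For $\mu,\nu\succ0$ define

$$\mathcal D(\mu,\nu):=\max_{G\succ-I}\ \langle\mu,\psi(G)\rangle-\langle\nu,G\rangle. \tag{4}$$

The maximand tends to $-\infty$ when an eigenvalue of $G$ tends to $-1$ or to $\infty$. Its second derivative in a direction $B\ne0$ is $-2\int\sigma\langle\mu,Z_\sigma BZ_\sigma BZ_\sigma\rangle d\omega<0$. Hence the maximizer $\Gamma(\mu,\nu)$ is unique, analytic in $(\mu,\nu)$, and characterized by $D\psi(\Gamma)\mu=\nu$.

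The function $\mathcal D$ is nonnegative, convex and additive over blocks, and $\nabla_\nu\mathcal D=-\Gamma$. Multiplying $\mu$ and $\nu$ by a positive number multiplies $\mathcal D$ by that number and leaves $\Gamma$ unchanged.

**Lemma 1** *Under Assumption 1, an iteration from any $\mu\succ0$ is well defined. Let $x,\hat\mu$ be its output, and put $g:=g(x)$ and $\Delta:=\langle g,\mu-\hat\mu\rangle$.*

*(a) We have $0\prec\hat\mu\in\mathcal F$ and $\rho g=\Gamma(\mu,\hat\mu)$. The matrix $\hat\mu$ minimizes $\rho\varphi+\mathcal D(\mu,\cdot)$ over the positive definite elements of $\mathcal F$.*

*(b) We have $\Delta\ge0$ and $\|g\|\le C(1+\operatorname{tr}\mu+\Delta)$, with $C$ independent of $\mu$.*

*(c) For each $L$ there is $C_L$ such that, if $\|g\|\le L$, every block $j$ satisfies*

$$\langle\hat\mu_j,g_j^2\rangle\le C_L\Delta,\qquad \|\hat\mu_j-\mu_j\|\le C_L\sqrt\Delta\,\big(\sqrt{\operatorname{tr}\mu_j}+\sqrt{\operatorname{tr}\hat\mu_j}\big). \tag{5}$$

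*Proof* By (1), step (i) maximizes the function in (4), with $\nu=\mu^\circ$, over the matrices $G=\rho g(x)$. So $x$ exists and is unique, and stationarity reads $\mathcal A^*\hat\mu=\nabla f$. Also $\hat\mu\succ0$ by (3). For $0\prec\nu\in\mathcal F$,

$$\mathcal D(\mu,\nu)\ge\mathcal D(\mu,\hat\mu)-\rho\langle g,\nu-\hat\mu\rangle=\mathcal D(\mu,\hat\mu)-\rho\varphi(\nu)+\rho\varphi(\hat\mu),$$

which proves (a).

By (3), $\langle g,\hat\mu\rangle=\langle\mu,g\psi'(\rho g)\rangle$. Hence $\Delta=\langle\mu,g(I-\psi'(\rho g))\rangle\ge0$. The scalar inequality $t\psi'(t)\le C+t(1-\psi'(t))$ gives $\langle g,\hat\mu\rangle\le C\rho^{-1}\operatorname{tr}\mu+\Delta$. Since $\langle g-g^\circ,\mu^\circ-\hat\mu\rangle=0$, we have $\langle g,\mu^\circ\rangle\le\langle g,\hat\mu\rangle+\langle g^\circ,\mu^\circ\rangle$. Together with $g\succ-I/\rho$ and $\mu^\circ\succ0$, this proves (b).

Next, $\langle\hat\mu,g^2\rangle=\langle\mu,g^2\psi'(\rho g)\rangle$, and $t^2\psi'(t)$ is at most a constant times $t(1-\psi'(t))$ on $(-1,\rho L]$. This gives the first bound in (5). For the second, integrate the identity

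$$\mu-Z_\sigma\mu Z_\sigma=\sigma\rho\,(gZ_\sigma\mu+Z_\sigma\mu Z_\sigma g)$$

on block $j$ and apply the Cauchy–Schwarz inequality, using $\int\|gZ_\sigma\mu^{1/2}\|^2d\omega=\langle\hat\mu,g^2\rangle$ and $\int\|Z_\sigma\mu^{1/2}\|^2d\omega=\operatorname{tr}\hat\mu$ on that block. □

Let $\mathcal Z:=\{(x,\mu):\mu\in\mathcal F,\ g(x)\mu=0\}$ be the set of pairs that satisfy the KKT conditions except, possibly, primal feasibility. The finiteness arguments below are standard; see [20] for the semialgebraic facts and [21] for the generic case.

**Theorem 1** *Let Assumption 1 hold, and let $\psi,\alpha,\rho$ and $\mu^0$ be arbitrary.*

*(a) The sequence $(x^k,\mu^k)$ is bounded, its limit points lie in $\mathcal Z$, and $g(x^k)\circ\hat\mu^k\to0$. Feasible limit points of $\{x^k\}$ satisfy CAKKT and are optimal. Moreover, $f(x^k)$ and $-\varphi(\mu^k)$ converge to the same number $\bar f\le f^*$.*

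*(b) There is $\bar\rho$, depending only on the problem, such that $\bar f=f^*$ whenever $\rho>\bar\rho$.*

*(c) If $\mathcal Z$ is finite, then $(x^k,\mu^k)$ converges to a primal-dual solution. For each injective $\mathcal A$, the set $\mathcal Z$ is finite for almost all $(g(0),\nabla f)$.*

*Proof* (a) Put $V_k:=\langle g^\circ,\mu^k\rangle$, which is comparable to $\operatorname{tr}\mu^k$. Since $\mathcal A^*\mu^k-\nabla f=(1-\alpha)^k\mathcal A^*(\mu^0-\mu^\circ)$,

$$V_k-V_{k+1}=\alpha\Delta_k+\alpha(1-\alpha)^k\langle g^\circ-g(x^k),\mu^0-\mu^\circ\rangle .$$

By Lemma 1(b), $V_{k+1}\le V_k+C(1-\alpha)^k(1+V_k)-\alpha\Delta_k/2$ for large $k$. Hence $V_k$ converges, $\sum\Delta_k<\infty$, and the iterates are bounded. By (5), $g(x^k)\hat\mu^k\to0$ and $\hat\mu^k-\mu^k\to0$. The remaining claims follow from (1) and $V_k=\varphi(\mu^k)+\langle x^\circ,\mathcal A^*\mu^k\rangle$.

(b) Along a smooth path in $\mathcal Z$ we have $\dot g\mu+g\dot\mu=0$. Multiplying on the left by the projector onto the range of $\mu$ and taking the trace gives $\dot f=\langle\dot g,\mu\rangle=0$. The semialgebraic set $\mathcal Z$ has finitely many components, each connected by piecewise smooth paths. Thus $f$ takes finitely many values on $\mathcal Z$, and $\bar f$ is one of them. For a dual solution $\mu^*$, (1) gives

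$$f(x^k)-f^*=\langle g(x^k),\mu^*\rangle\ge-\operatorname{tr}\mu^*/\rho .$$

Therefore $\bar f=f^*$ for large $\rho$.

(c) Since $\mu^{k+1}-\mu^k\to0$ and there are finitely many limit points, $\mu^k$ converges to some $\bar\mu$. The set $\{x:g(x)\bar\mu=0\}$ is affine and finite, so $x^k$ converges to some $\bar x$.

Suppose that $g(\bar x)$ has a negative eigenvalue. Put $U_k:=(1-\alpha)I+\alpha\int(I+\sigma\rho g(x^k))^{-1}d\omega$. The map $U\mapsto U\mu^kU$ is matrix convex, so $\mu^{k+1}\succeq U_k\mu^kU_k$. The limit of $U_k$ is positive definite, and its largest eigenvalue exceeds $1$. Let $P$ be the corresponding eigenprojector. For large $k$, the matrix $U_k$ preserves the cone $\{v:\|v-Pv\|\le\|Pv\|\}$, and on this cone it multiplies $\|Pv\|$ by at least a fixed factor greater than $1$. Each $\mu^k$ dominates $vv^T$ for some nonzero $v$ in the cone, so $\{\mu^k\}$ is unbounded. This contradicts (a). Hence $\bar x$ is feasible and $(\bar x,\bar\mu)$ is a solution.

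Finally, counting by the ranks of the blocks of $\mu$ shows that $\{(G,\mu):G\mu=0,\ \mu\succeq0\}$ has dimension $\dim\mathbb S$. The map $(G,\mu)\mapsto(G+\operatorname{range}\mathcal A,\mathcal A^*\mu)$ sends it into a space of the same dimension. Almost all fibers are therefore finite, and they correspond to the sets $\mathcal Z$. □

When all blocks have order one, feasibility is recovered by averaging, as in [7, 8]. Indeed, $1-\alpha+\alpha\psi'$ is log-convex, so

$$\log\mu_j^{k+1}-\log\mu_j^k\ge-2\alpha\kappa\rho\,g_j(x^k).$$

The multipliers are bounded, so every limit point of $(x^0+\dots+x^{k-1})/k$ is feasible. It is optimal because $\bar f\le f^*$.

For matrices, $D\psi(G)\mu=\mu-2\kappa\,G\circ\mu+O(\|G\|^2)$. The role of the logarithmic derivative of $\mu$ thus passes to the solution $Y$ of $Y\circ\mu=\dot\mu$. This is not an exact differential, as is known in quantum information geometry [22]. We need the following instance.

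**Example 1** Let $p(\theta):=(\cos\theta,1+\sin\theta)/4$ and

$$\tau(\theta):=\begin{pmatrix}1+p_1&p_2\\p_2&1-p_1\end{pmatrix}\succ0 .$$

Solving $Y\circ\tau=\dot\tau$ gives

$$Y_{11}=\frac{d}{d\theta}\Big(p_1+\tfrac12\log(1-\|p\|^2)\Big)+\frac{\cos^2\theta}{64(1-\|p\|^2)},$$

which has positive mean. Multiplying $\tau$ by $e^{\chi(\theta)}$ adds $\dot\chi I$ to $Y$. With a suitable periodic $\chi$, we obtain a smooth closed curve of positive definite matrices along which $Y_{11}$ is a positive constant.

## 3 Failure of global convergence on linear problems

In this section $\psi$ and $\alpha$ are fixed and satisfy the following condition.

**Assumption 2** Either $\alpha<1$, or $\psi$ is not the hyperbolic kernel.

Note that the hyperbolic kernel is the only barrier kernel for which $\omega$ is a point mass.

We describe problems through their duals. Let $M$ be an injective affine map into $\mathbb S$ such that $\{z:M(z)\succeq0\}$ is bounded and $M(z)\succ0$ for some $z$, and let a linear cost in $z$ be given. Choose an injective $\mathcal A$ whose range is the orthogonal complement of the direction space of $M$. Put $\nabla f:=\mathcal A^*M(0)$, and choose $g(0)$ so that $\varphi(M(z))$ is the given cost plus a constant. The direction space contains no nonzero positive semidefinite matrix, so the range of $\mathcal A$ contains a positive definite one. Thus Assumption 1 holds.

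We first discretize the final curve of Example 1. Sample it at $N_0$ equally spaced angles to get a periodic sequence $\tau_k$, and put

$$\hat\tau_k:=\big(d^2\tau_{k+1}-(1-\alpha)\tau_k\big)/\alpha .$$

For $d=1$ we have $\Gamma(\tau_k,\hat\tau_k)=-\pi Y/(\alpha\kappa N_0)+O(N_0^{-2})$. Take $N_0$ large and then $d<1$ close to $1$. We obtain $\delta>0$ such that

$$\hat\tau_k\succ0\quad\text{and}\quad\Gamma(\tau_k,\hat\tau_k)_{11}<-\delta\quad\text{for all }k. \tag{6}$$

Define $\lambda_i(\zeta):=(d^i\zeta-1+\alpha)/\alpha$ for $\zeta\in\mathbb C$, and $\lambda_i:=\lambda_i(1)$, for $i=1,2$. We may assume that $d^2>1-\alpha$, so that $0<\lambda_2<\lambda_1<1$. We may also assume that the solution $c_0$ of $\psi'(c_0)=\lambda_2$ lies in $(0,1/2)$.

If a multiplier block follows $d^{2k}\tau_k$, then by (6) its constraint is violated at every iteration, although the block tends to zero. We now build a linear problem that imposes this motion.

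### 3.1 Multiplier blocks with two scales

Write $H(u,r):=\begin{pmatrix}1&u\\u&r\end{pmatrix}$. For small $\varepsilon$, the update of $H(\varepsilon u,\varepsilon^2r)$ is governed by the equations

$$\hat u=\int\frac{u-\sigma b}{1+\sigma c}\,d\omega,\qquad \hat r=\int\frac{r-u^2+(u-\sigma b)^2}{(1+\sigma c)^2}\,d\omega. \tag{7}$$

**Lemma 2** *(a) Suppose that (7) holds at a point with $r>u^2$ and $c>-1$. Near that point, (7) defines $(b,c)$ as an analytic function of $(u,r,\hat u,\hat r)$, and*

$$\varepsilon^{-2}\mathcal D\big(H(\varepsilon u,\varepsilon^2r),H(\varepsilon\hat u,\varepsilon^2\hat r)\big) \tag{8}$$

*converges uniformly as $\varepsilon\downarrow0$ to an analytic function whose gradient in $(\hat u,\hat r)$ is $-(2b,c)$.*

*(b) Uniformly on bounded sets, $\varepsilon^{-2}\mathcal D(1+\varepsilon u,1+\varepsilon\hat u)\to(u-\hat u)^2/(4\kappa)$.*

*(c) For fixed $\nu\succ0$, the function $\mathcal D(\cdot,\nu)$ is bounded on bounded sets. For fixed $\hat r>\hat u^2$, the quantity (8) is bounded on bounded subsets of $\{r>u^2\}$, uniformly in $\varepsilon$.*

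*Proof* (a) In (4) put $G=\begin{pmatrix}\varepsilon e&\varepsilon b\\\varepsilon b&c\end{pmatrix}$ and use

$$G(I+\sigma G)^{-1}=\frac{G+\sigma\det(G)I}{\det(I+\sigma G)} .$$

After division by $\varepsilon^2$, the maximand converges locally uniformly to

$$-\kappa e^2+\int\frac{rc+2ub-\sigma b^2}{1+\sigma c}\,d\omega-2\hat ub-\hat rc .$$

The integrand equals

$$\frac{(r-u^2)c}{1+\sigma c}+\frac1\sigma\Big(u^2-\frac{(u-\sigma b)^2}{1+\sigma c}\Big).$$

Both terms are concave. The first has negative second derivative in $c$, and the second has negative second derivative in $b$. So the limit has a negative definite Hessian in $(e,b,c)$, and its critical point is given by $e=0$ and (7). The functions being maximized are concave, so their maxima converge, uniformly in nearby parameters. The implicit function theorem gives the rest.

(b) The same argument applies with $G=\varepsilon b$ and limit $(u-\hat u)b-\kappa b^2$.

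(c) Let $\theta:=\omega((0,\sigma_0))$, which tends to zero with $\sigma_0$. The integrand of (2) is nonincreasing in $\sigma$, so $\psi(t)\le\theta t+(1-\theta)t/(1+\sigma_0t)$. Choose $\sigma_0$ so that $\theta<1$ and $\nu\succ\theta\mu$ for all $\mu$ in the given bounded set. Take lower triangular Cholesky factors $UU^T=(1-\theta)\mu$ and $VV^T=\nu-\theta\mu$. With $T:=I+\sigma_0G$, the maximand of (4) is at most

$$\sigma_0^{-1}\big(\|U\|^2+\|V\|^2-\|T^{-1/2}U\|^2-\|T^{1/2}V\|^2\big)\le\sigma_0^{-1}\|U-V\|^2 .$$

This estimate, familiar from the Bures–Wasserstein distance [23], proves the first claim.

For $\mu=H(u,r)$ and $\nu=H(\hat u,\hat r)$, the first rows of $U$ and $V$ coincide. Passing to the matrices in (8) multiplies the second rows by $\varepsilon$, and hence the bound by $\varepsilon^2$. □

Consider variables $a=(v,p,s,q)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb C$. A *driving block* is a positive multiple of

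$$1+\bar uv+\operatorname{Re}(Pp)\qquad\text{or}\qquad H\big(\bar uv+\operatorname{Re}(Pp),\ s+\operatorname{Re}(Qq)\big),$$

with constants $\bar u\in\mathbb R$ and $P,Q\in\mathbb C$.

Given finitely many driving blocks, evaluate them at $(\varepsilon v,\varepsilon p,\varepsilon^2s,\varepsilon^2q)$ and at the corresponding point for $\hat a$. Let $E(a,\hat a)$ be the limit of $\varepsilon^{-2}\mathcal D$ between the two matrices, wherever Lemma 2 applies. We write $(F_v,F_p,F_s,F_q):=-\nabla_{\hat a}E$, identifying $\mathbb C$ with $\mathbb R^2$. For $\zeta=e^{2\pi i/N}$, set

$$a_k:=(1,\zeta^k,1,\zeta^k),\qquad\hat a_k:=(\lambda_1,\hat p_k,\lambda_2,\hat q_k),\qquad\hat p_k:=\lambda_1(\zeta)\zeta^k,\quad\hat q_k:=\lambda_2(\zeta)\zeta^k .$$

The next lemma is the main step, and the only one that uses Assumption 2.

**Lemma 3** *For every large $N$ there are finitely many driving blocks with the following properties at each pair $(a_k,\hat a_k)$. Lemma 2(a) applies to all blocks of order two, $F_v>0$, and $F_p$ and $F_q$ are nonzero and make angles smaller than $\pi/N$ with $\hat p_k$ and $\hat q_k$, respectively.*

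*Proof* *Step 1: steady contraction.* Consider (7) with $(\hat u,\hat r)=(\lambda_1u,\lambda_2r)$. At $(u,r)=(0,1)$ its solution is $(0,c_0)$, so it defines analytic functions $b(u,r)$ and $c(u,r)$ nearby. The first equation says that $b=\beta(c)u$, where

$$\beta(c):=\Big(\int\frac{d\omega}{1+\sigma c}-\lambda_1\Big)\Big/\int\frac{\sigma\,d\omega}{1+\sigma c}.$$

We claim that $\beta(c_0)<0$. Indeed,

$$\Big(\int\frac{d\omega}{1+\sigma c_0}\Big)^2\le\psi'(c_0)=\lambda_2\le\lambda_1^2 .$$

The first inequality is Cauchy–Schwarz, and it is strict unless $\omega$ is a point mass. The second follows from

$$1-\alpha+\alpha\lambda_2=d^2=(1-\alpha+\alpha\lambda_1)^2\le1-\alpha+\alpha\lambda_1^2,$$

and it is strict unless $\alpha=1$. Assumption 2 gives the claim.

The second equation in (7) becomes

$$\lambda_2-\psi'(c)=\frac{u^2}{r}\int\frac{(1-\sigma\beta(c))^2-1}{(1+\sigma c)^2}\,d\omega .$$

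The integral is positive at $c_0$, and $\psi''<0$. Hence $c=K(u^2/r)$, with $K$ analytic and $K'(0)>0$. At $(u,r)=(\bar u,1)$ with $\bar u>0$ small, the partial derivatives therefore satisfy

$$b_u<0,\qquad c_u>0,\qquad b_r/c_u=-\tfrac12\bar u^2\beta'(K(\bar u^2)). \tag{9}$$

The analytic function $\beta$ is not constant, since $\beta(0)>0>\beta(c_0)$. Thus the ratio in (9) is nonzero for small $\bar u>0$ and tends to zero with $\bar u$. In particular, it takes at least two values.

*Step 2: small rotations.* Fix a small $\bar u>0$ and $P,Q\in\mathbb C$. Take the four blocks of order two with constants $(\bar u,ti^jP,ti^jQ)$, $j=0,\dots,3$, each multiplied by $1/(2t^2)$. For small $t>0$, Lemma 2(a) applies to them at $(a_k,\hat a_k)$. For block $j$, the solution of (7) satisfies

$$b=b(\bar u,1)+t\operatorname{Re}\big(i^j(b_u^\zeta P+b_r^\zeta Q)\zeta^k\big)+O(t^2),$$

and similarly for $c$. The coefficients $b_u^\zeta,b_r^\zeta,c_u^\zeta,c_r^\zeta$ are affine in $\zeta$, and at $\zeta=1$ they are the derivatives from Step 1.

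Before weighting, block $j$ contributes $2bt\,\overline{i^jP}$ to $F_p$ and $ct\,\overline{i^jQ}$ to $F_q$. We have $\sum_ji^{-j}=0$ and $\sum_ji^{-j}\operatorname{Re}(i^jw)=2w$. So the four blocks contribute $\zeta^k\Xi(\zeta)+O(t)$ to $(F_p,F_q)$, where

$$\Xi(\zeta)=\big(2\overline P(b_u^\zeta P+b_r^\zeta Q),\ \overline Q(c_u^\zeta P+c_r^\zeta Q)\big). \tag{10}$$

By Lemma 2(b), the two scalar blocks $1+\operatorname{Re}p$ and $1+\operatorname{Re}(ip)$ together contribute $\zeta^k\Xi(\zeta)$, where

$$\Xi(\zeta)=\big((1-\lambda_1(\zeta))/(2\kappa),\ 0\big). \tag{11}$$

*Step 3: the contributions positively span $\mathbb C^2$.* Let $\mathcal C$ be the convex cone generated by all these vectors $\Xi(1)$. It contains $(1,0)$ by (11), and $(-1,0)$ by (10) with $Q=0$.

In (10) take $P=w/\theta$ and $Q=\theta>0$. Subtract the real multiple $(2b_u|P|^2,0)$ of $(1,0)$ and let $\theta\to0$. This shows that the closure of $\mathcal C$ contains the real plane

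$$\{(2b_r\overline w,\ c_uw):w\in\mathbb C\}.$$

Two values of $\bar u$ with different ratios $b_r/c_u$ give complementary planes. So $\mathcal C$ is dense in $\mathbb C^2$, and by convexity $\mathcal C=\mathbb C^2$.

Finitely many of the vectors $\Xi(1)$ then positively span $\mathbb C^2$, and so do the corresponding $\Xi(\zeta)$ for large $N$. Choose nonnegative weights for which their sum is $(\lambda_1(\zeta),\lambda_2(\zeta))$, and discard the groups of weight zero. Then $(F_p,F_q)=(\hat p_k,\hat q_k)+O(t)$, and the angle conditions hold for small $t$.

Finally, the block $1+v$ contributes $(1-\lambda_1)/(2\kappa)>0$ to $F_v$ and nothing else. Adding a large multiple of it makes $F_v>0$. □

### 3.2 An attracting cycle

Fix a large multiple $N$ of $2N_0$ and the driving blocks of Lemma 3. The dual variable will be $z=(v,p,y,\xi)\in\mathbb R\times\mathbb C\times\mathbb R^N\times\mathbb R$, with indices taken modulo $N$. Define the linear functions

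$$s(z):=\sum_jy_j,\qquad q(z):=\frac1{\lambda_2}\sum_jy_j\hat q_j,\qquad\tau(z):=\frac1{\lambda_2}\sum_jy_j\hat\tau_j+\xi\begin{pmatrix}1&0\\0&0\end{pmatrix},$$

and the dilations $S_\varepsilon z:=(\varepsilon v,\varepsilon p,\varepsilon^2y,\varepsilon^2\xi)$. The driving blocks are now functions of $z$.

Since $N$ is even, the polytope $\Pi:=[-\lambda_1,\lambda_1]\times\operatorname{conv}\{\hat p_j\}$ is centrally symmetric. Write it as $\{|\ell_i(v,p)|\le1\text{ for all }i\}$, with finitely many linear forms $\ell_i$, and let

$$W:=\{z:\ y\ge0,\ \xi\ge0,\ \ell_i(v,p)^2\le s(z)/\lambda_2\text{ for all }i\}.$$

This closed convex set has nonempty interior and is invariant under the dilations. Its slice $W_0:=W\cap\{s=\lambda_2\}$ is the product of $\Pi$, a simplex and a half-line. With $e_k$ the $k$-th unit vector, the points $\hat z_k:=(\lambda_1,\hat p_k,\lambda_2e_k,0)$ are vertices of $W_0$.

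The recursion

$$z_{k+1}=S_{1/d}\big((1-\alpha)z_k+\alpha\hat z_k\big) \tag{12}$$

preserves $W$ and is a contraction with ratio at most $(1-\alpha)/d^2<1$. It has a unique periodic solution $z_k$, which lies in $W$. Applying the same uniqueness to each of $v,p,s,q,\tau$ shows that $(v,p,s,q)=a_k$ and $\tau=\tau_k$ at $z_k$.

For $\vartheta,\eta>0$, let $M(z)$ be the block diagonal matrix with the following blocks:

- the scalar $s(z)$;
- the driving blocks and $\vartheta\tau(z)$, all multiplied by $\eta$;
- the blocks $y_j$, $\ \xi$, $\ H(\ell_i(v,p),s(z)/\lambda_2)$ and $1-s(z)-\xi$, all multiplied by $\eta^2$.

The first block sets the rate of contraction. The second group selects the next vertex of $W_0$. The third group makes $M$ injective and confines the feasible $z$ to a bounded part of $W$.

For $R>0$, put

$$T_k:=\{z\in\operatorname{int}W:\ s(z)=1,\ \|z-z_k\|<R\}.$$

This set is nonempty, because $z_k\in W$ and the hyperplane $\{s=1\}$ meets $\operatorname{int}W$. Given $z\in T_k$, $\varepsilon>0$ and $\gamma\in\{0,\delta\}$, define

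$$J(w):=c_0s(w)-\eta\vartheta\gamma\,\xi(w)+\varepsilon^{-2}\mathcal D\big(M(S_\varepsilon z),M(S_\varepsilon w)\big)$$

on the convex set $\{w:M(S_\varepsilon w)\succ0\}$. This is a rescaled version of the function in Lemma 1(a).

**Lemma 4** *There are $\vartheta,R,\eta,\varepsilon_0>0$ with the following property. Let $z\in T_k$, $0<\varepsilon<\varepsilon_0$ and $\gamma\in\{0,\delta\}$. Then $M(S_\varepsilon z)\succ0$. Suppose that $\hat z$ minimizes $J+\mathcal P$, where $\mathcal P$ is convex and $|\mathcal P(w)|\le\eta^2$ whenever $\|w-\hat z_k\|\le R$. Then*

$$\Gamma(\tau(z),\tau(\hat z))_{11}<-\delta\qquad\text{and}\qquad(1-\alpha)z+\alpha\hat z\in S_{d'}T_{k+1}$$

*for some $0<d'\le(1+d)/2$.*

*Proof* Split $J$ according to the three groups of blocks:

$$J(w)=h(s(w))+\eta\,\mathcal E_\varepsilon(z,w)+\eta^2\,\mathcal W_\varepsilon(z,w).$$

Here $h(s):=c_0s+\mathcal D(1,s)$ has the unique minimizer $\psi'(c_0)=\lambda_2$, and $\mathcal W_\varepsilon\ge0$. By Lemma 2, $\mathcal E_\varepsilon$ converges uniformly near $(z_k,\hat z_k)$ to the smooth function

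$$\mathcal E(z,w):=E(z,w)+\vartheta\big(\mathcal D(\tau(z),\tau(w))-\gamma\xi(w)\big).$$

For small $\vartheta$, the derivative of $\mathcal E(z_k,\cdot)$ at $\hat z_k$ is positive along every edge of $W_0$ leaving that vertex:

- For the edges of $\Pi$, this follows from $F_v>0$ and the angle condition on $F_p$.
- Along $\lambda_2(e_j-e_k)$, with $j\ne k$, the derivative is $\langle F_q,\hat q_k-\hat q_j\rangle+O(\vartheta)$. The first term is positive by the angle condition on $F_q$.
- In the direction of $\xi$, it is $\vartheta(-\Gamma(\tau_k,\hat\tau_k)_{11}-\gamma)$, which is positive by (6).

Fix such a $\vartheta$. By continuity of the gradient, there are $R,c_*>0$ such that

$$\mathcal E(z,w)\ge\mathcal E(z,\hat z_k)+c_*\|w-\hat z_k\| \tag{13}$$

whenever $\|z-z_k\|\le R$, $\|w-\hat z_k\|\le R$ and $w\in W_0$.

Decrease $R$ so that, on these closed balls, $\mathcal E_\varepsilon\to\mathcal E$ uniformly, $s>0$, the matrices $\tau$ and the driving blocks of order two are positive definite, and $\Gamma(\tau(z),\tau(w))_{11}<-\delta$. For small $\varepsilon$, we then have $M(S_\varepsilon\,\cdot)\succ0$ at all points of these balls that lie in $\operatorname{int}W$.

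If $\hat z$ were equal to $\hat z_k$, the point $z^+:=(1-\alpha)z+\alpha\hat z$ would satisfy $s(z^+)=d^2$ and, by (12),

$$\|S_{1/d}z^+-z_{k+1}\|\le R(1-\alpha)/d^2<R .$$

The actual $z^+$ lies in $\operatorname{int}W$, since $z$ and $\hat z$ do. By uniform continuity, there is $R'\in(0,R)$ such that both conclusions hold, with $d'=\sqrt{s(z^+)}$, whenever $\|\hat z-\hat z_k\|<R'$. We show that this inequality holds for all small $\eta$ and $\varepsilon$.

Fix $w_k\in W_0\cap\operatorname{int}W$, at distance less than $R'$ from $\hat z_k$, such that

$$\mathcal E(z,w_k)\le\mathcal E(z,\hat z_k)+c_*R'/2\quad\text{whenever }\|z-z_k\|\le R. \tag{14}$$

By Lemma 2(b),(c) and homogeneity, $\mathcal W_\varepsilon(z,w_k)$ is bounded, uniformly in $z\in T_k$ and in small $\varepsilon$.

Suppose that $\|\hat z-\hat z_k\|\ge R'$ along a sequence with $\eta,\varepsilon\to0$ and with $k,\gamma$ fixed. Let $w$ be a point of the segment $[w_k,\hat z]$ at distance $R'$ from $\hat z_k$. Convexity gives $(J+\mathcal P)(w)\le(J+\mathcal P)(w_k)$, so

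$$h(s(w))-h(\lambda_2)+\eta\big(\mathcal E_\varepsilon(z,w)-\mathcal E_\varepsilon(z,w_k)\big)\le C\eta^2 .$$

Pass to a subsequence with $(z,w)\to(\bar z,\bar w)$. The inequality forces $s(\bar w)=\lambda_2$, so $\bar w\in W_0$. Dropping the nonnegative term $h(s(w))-h(\lambda_2)$ and dividing by $\eta$ gives $\mathcal E(\bar z,\bar w)\le\mathcal E(\bar z,w_k)$. Since $\|\bar w-\hat z_k\|=R'$, this contradicts (13) and (14). □

These parameters are fixed from now on. They do not depend on $\rho$. The set

$$\mathcal T:=\bigcup_k\ \bigcup_{0<\varepsilon<\varepsilon_0}S_\varepsilon T_k$$

is nonempty and open, and $M\succ0$ on it.

### 3.3 Convergence to a wrong value

**Theorem 2** *Let Assumption 2 hold and let $\rho>0$. There is a problem (SDP) satisfying Assumption 1, with blocks of order at most two, and a nonempty relatively open set of initial multipliers in $\mathcal F$, for which Algorithm 1 behaves as follows. The multipliers converge to a dual feasible point that is not optimal, and*

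$$\lim_{k\to\infty}f(x^k)<f^*.$$

*If $\alpha=1$ and $L>0$ is given, the problem can be chosen so that this happens for every $\mu^0\in\mathbb S$ with $0\prec\mu^0\preceq LI$.*

*Proof* Take the map $M$ and the dual cost $(c_0s(z)-\eta\vartheta\delta\xi)/\rho$, and let $\mu^0\in M(\mathcal T)$. Apply Lemma 1(a) and Lemma 4, with $\gamma=\delta$ and $\mathcal P=0$. All multipliers remain in $M(\mathcal T)$, and the scale $\varepsilon$ decreases geometrically. Thus $\mu^k\to M(0)$, where the cost is zero.

The point $z=(0,0,0,1)$ is feasible and has negative cost. So $M(0)$ is not optimal, and $\bar f<f^*$ by Theorem 1(a).

Now let $\alpha=1$. We add one scalar block that sends the first iterate into $\mathcal T$ and is negligible afterwards.

Fix $0<\varepsilon_1<\varepsilon_0$ and put $z^\circ:=S_{\varepsilon_1}\hat z_0=S_{d\varepsilon_1}z_1$. All points of $\operatorname{int}W$ near $z^\circ$ belong to $\mathcal T$. In particular, $z^\circ$ is a limit of strictly feasible points. Let $\ell_*$ be a linear form whose maximum over $\Pi$ is $1$ and is attained only at $(\lambda_1,\hat p_0)$. Define

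$$\ell(z):=s(z)/\lambda_2-2\varepsilon_1\ell_*(v,p)+\sum_{j\ne0}y_j+\xi .$$

On $W$ we have $(v,p)\in t\Pi$ with $t=\sqrt{s(z)/\lambda_2}$. Hence $\ell\ge t^2-2\varepsilon_1t\ge-\varepsilon_1^2$, and $z^\circ$ is the unique minimizer of $\ell$ on $W$.

Append the block $\Lambda^3+\Lambda\ell(z)$. For large $\Lambda$, this does not change the compact set of feasible $z$. Let $\mu_*\le L$ be the initial multiplier of the new block. The derivative of $\mathcal D(\mu_*,\nu)$ in $\nu$ is $-\Gamma(\mu_*,\nu)$, which is at least $1/2$ when $\nu\ge L\psi'(-1/2)$.

Compare the first iterate $\hat z$ with any fixed strictly feasible $w$. Lemma 1(a) and Lemma 2(c) give, for large $\Lambda$,

$$\tfrac12\Lambda\,\big(\ell(\hat z)-\ell(w)\big)\le C(w),$$

with $C(w)$ independent of $\Lambda$ and of $\mu^0\preceq LI$. Since $w$ can be taken arbitrarily close to $z^\circ$, we get $\hat z\to z^\circ$ as $\Lambda\to\infty$, uniformly in $\mu^0$. Hence $\hat z\in\mathcal T$ for large $\Lambda$.

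In later iterations, the new block adds to $J$ the convex term

$$\mathcal P(w)=\varepsilon^{-2}\Lambda^3\,\mathcal D\big(1+\Lambda^{-2}\ell(S_\varepsilon z),\,1+\Lambda^{-2}\ell(S_\varepsilon w)\big).$$

On the balls of Lemma 4 we have $\ell(S_\varepsilon\,\cdot)=O(\varepsilon)$. So $\mathcal P=O(1/\Lambda)$ there by Lemma 2(b), uniformly in $\varepsilon<\varepsilon_0$. For large $\Lambda$, Lemma 4 applies at every later iteration, and we conclude as before. □

### 3.4 One problem for all large penalty parameters

By Theorem 1(b), a large enough $\rho$ restores the correct value on any given problem. It need not restore feasibility. To see this, we replace the coefficient $c_0/\rho$ of $s$ with a primal variable. Its value is set by a slowly converging part of the problem, which remembers the initial multiplier.

**Theorem 3** *Let Assumption 2 hold. There are a problem (SDP) satisfying Assumption 1, with blocks of order at most two, an index $i$ and a number $\delta>0$ with the following property. For every $\rho\ge1$ there is a nonempty relatively open set of initial multipliers in $\mathcal F$ for which Algorithm 1 generates*

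$$g(x^k)_{ii}<-\delta/\rho\qquad\text{for all }k.$$

*In particular, the convex hull of the primal iterates is at a positive distance from the feasible set.*

*Proof* Add real dual variables $u,m,r_1,r_2,t$, take $t$ as the dual cost, and append to $M(z)$ the blocks

$$B_0=u,\qquad B_1=\begin{pmatrix}m&u\\u&r_1\end{pmatrix},\qquad B_2=\begin{pmatrix}1&u\\u&r_2\end{pmatrix},$$

$$B_3=\begin{pmatrix}t+r_1&r_2+s\\r_2+s&t-r_1\end{pmatrix},\qquad B_4=2-m-t,$$

where $s=s(z)$. The feasible set is bounded and has strictly feasible points. At those points,

$$X:=t-\Phi(u,m)\ge0,\qquad\text{where }\Phi(u,m):=\|(u^2/m,\ u^2)\| .$$

Let $g_0,\dots,g_4$ be the blocks of $g(x)$ paired with $B_0,\dots,B_4$, and let $g_M$ be the part paired with $M$. For $j=1,2$, denote the second row of $g_j$ by $(b_j,c_j)$. By (1), the pairing of $g(x)$ with a dual feasible matrix is $t$ plus a constant. Comparing coefficients gives

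$$g_0=-2(b_1+b_2),\qquad g_3=\frac12\begin{pmatrix}1+g_4-c_1&-c_2\\-c_2&1+g_4+c_1\end{pmatrix}, \tag{15}$$

and shows that $\langle g_M,M(w)\rangle-c_2s(w)$ is constant in $w$. As in Lemma 1(a), the new point $\hat z$ therefore minimizes $\rho c_2s+\mathcal D(M(z),M(\cdot))$.

Consequently there is $\epsilon>0$ such that Lemma 4 applies whenever $z\in\mathcal T$ and $|\rho c_2-c_0|\le2\epsilon$. Here $\gamma=0$ and $\mathcal P=(\rho c_2-c_0)s$.

Fix $\rho\ge1$. Since $c_0<1/2$, there is $m_*\in(0,1)$ with $\rho m_*/\sqrt{1+m_*^2}=c_0$. Choose a compact interval $\mathcal I\subset(0,1)$ of positive length, centered at $m_*$, on which $|\rho m/\sqrt{1+m^2}-c_0|\le\epsilon$. Consider one iteration from a strictly feasible point with

$$z\in\mathcal T,\qquad u<u_0,\qquad s<u^3,\qquad X<u^{9/4} \tag{16}$$

and $m\in\mathcal I$. Hats denote the coordinates of $\hat\mu$, and the superscript $+$ those of the next multiplier. All estimates below are uniform as $u_0\to0$, with constants that may depend on $\rho$.

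*The step is short.* We have $\Delta=t-\hat t\le t=O(u^2)$. So $g(x)$ is bounded by Lemma 1(b), and (5) applies. For $B_0$ it gives $\sqrt{\hat u}-\sqrt u=O(u)$, and for $B_1$ it gives $\hat m-m=O(\sqrt\Delta)=O(u)$. Hence $\Phi(\hat u,\hat m)=\Phi(u,m)+O(u^{5/2})$, and

$$\Delta=X-\hat X+O(u^{5/2}),\qquad\text{so that}\qquad\Delta=O(u^{9/4}). \tag{17}$$

*The value of $c_2$ is determined by $m$.* Since $\hat B_4\ge1/2$, (5) gives $g_4=o(1)$, so $\operatorname{tr}g_3=1+o(1)$. The matrix $\hat B_3$ has eigenvalues $\hat t\pm\hat n$, where $\hat n:=\|(\hat r_1,\hat r_2+\hat s)\|$. Let $w_\pm$ be corresponding unit eigenvectors. By (5),

$$(\hat t+\hat n)\|g_3w_+\|^2+(\hat t-\hat n)\|g_3w_-\|^2=O(\Delta).$$

As $\hat t\ge\hat u^2$, we get $g_3w_+=o(1)$. Therefore $g_3=w_-w_-^T+o(1)$ and $\hat t-\hat n=O(\Delta)$. By (15),

$$(c_1,c_2)=(\hat r_1,\hat r_2+\hat s)/\hat n+o(1).$$

The vector $(\hat r_1,\hat r_2+\hat s)$ dominates $(\hat u^2/\hat m,\hat u^2)$ componentwise. Its norm is at most $t=(1+o(1))\Phi(\hat u,\hat m)$. The two vectors thus have asymptotically the same direction, and

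$$(c_1,c_2)=(1,m)/\sqrt{1+m^2}+o(1).$$

So Lemma 4 applies. It gives $z^+\in\mathcal T$ and $s^+\le(1+d)^2s/4$, whence $\hat s<s$. By Lemma 1(a), it also shows that the block of $g(x)$ paired with $\tau$ has its $(1,1)$ entry below $-\delta/\rho$.

*The conditions (16) persist.* Splitting off the Schur complement of $\hat B_1$ and using (5), we obtain

$$\hat m\,(b_1+c_1\hat u/\hat m)^2+c_1^2\,(\hat r_1-\hat u^2/\hat m)\le\langle\hat B_1,g_1^2\rangle=O(\Delta).$$

The same estimate holds for $\hat B_2$, with $1$ in place of $\hat m$. Since $c_1$ and $c_2$ are bounded away from zero, this has two consequences.

First, $g_0=2u(c_1/m+c_2)+o(u)$ by (15). Since $\hat u=\psi'(\rho g_0)u$, there is $C>0$ with

$$u^2/C\le u-u^+\le Cu^2. \tag{18}$$

Second, both Schur complements are $O(\Delta)$. Together with $\hat t-\hat n=O(\Delta)$ and $\hat s<u^3$, this gives $\hat X\le C'\Delta+u^3$. By (17), $\hat X\le\theta X+O(u^{5/2})$ with $\theta:=C'/(1+C')<1$. Thus

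$$X^+=(1-\alpha)X+\alpha\hat X+O(u^{5/2})\le(1-\alpha+\alpha\theta)u^{9/4}+O(u^{5/2}).$$

For small $u_0$, (18) now yields $u^+<u_0$, $\ s^+<(u^+)^3$ and $X^+<(u^+)^{9/4}$.

*The variable $m$ stays in $\mathcal I$.* By (17) and (18),

$$|m^+-m|=O(\sqrt\Delta)=O(u^{9/8})=O\big(u^{1/8}-(u^+)^{1/8}\big).$$

These bounds telescope to $O(u_0^{1/8})$. If $u_0$ is small and $m$ starts in the middle half of $\mathcal I$, it never leaves $\mathcal I$, and the argument applies at every iteration.

The strictly feasible points satisfying (16), with $m$ in the interior of that middle half, form an open set. To see that it is nonempty, choose $u$ and $m$, then $z\in\mathcal T$ with $s$ very small, and finally $r_1,r_2,t$ slightly above their lower bounds. □

## 4 Final remarks

By Theorem 1, modified barrier methods on strictly feasible linear SDPs enjoy the guarantee established in [3] for other algorithms: the gradient of the Lagrangian vanishes and the Jordan product tends to zero. Theorems 2 and 3 show that, with a fixed penalty, there may be no feasible limit point to which this guarantee applies, and that averaging does not help. Cones of order two are three-dimensional Lorentz cones, so the counterexamples are also linear second-order cone programs.

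Since $g(x^k)\succ-I/\rho$, the violation in Theorem 3 has the largest possible order in $\rho$. The examples do not apply to rules that let $\rho$ grow without bound when feasibility does not improve, such as the one in [3]. They concern the exact iteration of Algorithm 1 and not a particular code. They are necessarily nongeneric, by Theorem 1(c), and we have not estimated their size. For damped methods we have not shown failure from the identity.

One member of the family remains undecided. For the undamped hyperbolic method, the update $\mu\mapsto(I+\rho g)^{-1}\mu(I+\rho g)^{-1}$ is a quadratic representation of the Jordan algebra, and hence an automorphism of the cone. In that case $\beta(c_0)=0$ and the proof of Lemma 3 breaks down. Theorem 1 applies to this method, but we do not know whether it solves every linear problem satisfying Assumption 1 for every fixed penalty.
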